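# Version Spaces, Forbidden Partitions, and NP-Completeness

Claude

*Autonomous unpublished manuscript*

Running Head: Short Proofs of Version Space Intractability

## Abstract

This paper gives a short proof of Kelly's theorem that searching the complement of an upward closure in a partition lattice is NP-complete. The proof is the observation that graph coloring is a special case of the problem. The same observation derives the theorem directly from satisfiability, with the level fixed at two. Kelly's companion theorem on entailment is shown to be false as printed unless P = NP, and two repaired versions are proved.

**Keywords**

- version space
- partition lattice
- NP-complete
- graph coloring
- entailment

## 1. Introduction

In this paper, I reconsider the two theorems of *Version Spaces, Structural Descriptions, and NP-Completeness* (Kelly, n.d.).[1] The main one, in section 8 of that paper, concerns the search for hypotheses not yet covered by a given set. It states that a problem called PLUCCS is NP-complete.

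The only earlier proof I know is Kelly's reduction from minimal set cover. It assigns two points to each set in the covering problem. One family of partitions confines the search to a boolean sublattice, and a second encodes the elements to be covered. A count of cells then converts the size of a cover into a level of the lattice. I show that partitions of the first kind already make the problem hard, so the doubling, the sublattice, the second family, and the count can all be dropped.

Kelly's other result, his Theorem 1, concerns entailment of a fixed formula. It cannot be proved as printed without proving P = NP. I locate the error and prove both the evidently intended statement and a version that keeps the original limit of three disjuncts.

None of Kelly's lemmas is assumed. The proofs use only the NP-completeness of the following problems:

1. **SAT:** deciding whether a propositional formula in conjunctive normal form is satisfiable (Cook, 1971).
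2. **3-colorability:** deciding whether the vertices of a graph can be divided into at most three classes, none containing an edge (Stockmeyer, 1973).

For the main theorem, either one is enough.

## 2. Structural Descriptions and Partitions

Consider the concept definitions obtained from

$$T(y)\leftrightarrow(\forall x_1)\cdots(\forall x_n)\,P(y,x_1,\dots,x_n)$$

by identifying some of the bound variables. Each corresponds to a partition of $\{1,\dots,n\}$, in which two places share a cell when they hold the same variable. Let Part($n$) be the set of these partitions.

Write $\sigma\le\pi$ when every cell of $\sigma$ is contained in a cell of $\pi$. Moving upward merges cells and generalizes the definition. The *upward closure* of a set $S$ consists of all $\pi$ such that $\sigma\le\pi$ for some $\sigma\in S$. *Level* $k$ consists of the partitions with $k$ cells, so a partition is no lower than level $k$ when it has at most $k$ cells.[2]

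**The Partition Lattice Upward Closure Complement Search (PLUCCS) Problem**

*Given:* positive integers $n$ and $k$, and a subset $S$ of Part($n$) whose members are written out in full.

*To decide:* whether some partition with at most $k$ cells lies outside the upward closure of $S$.

For a nonempty set $A$ of points, let $[A]$ be the partition that has $A$ as one cell and leaves every other point in a cell by itself. For example, if $n=4$, then $[\{1,3\}]$ has cells $\{1,3\}$, $\{2\}$, $\{4\}$. A singleton is always contained in a cell of $\pi$, so

$$[A]\le\pi\quad\text{if and only if}\quad A\text{ is contained in a cell of }\pi.\tag{$*$}$$

## 3. Searching the Partition Lattice

**Theorem 1 (Kelly):** PLUCCS is NP-complete.

**Proof:**

If $S$ is empty, the answer is yes. Otherwise the input has length at least $n$, so in polynomial time we can guess a partition, count its cells, and compare it with each member of $S$. Hence the problem is in NP.

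Given a graph on $\{1,\dots,n\}$, form in polynomial time the set

$$S=\{[e] : e\text{ is an edge}\}.$$

By ($*$), a partition lies outside the upward closure of $S$ just in case none of its cells contains an edge. So the answer for $\langle n,3,S\rangle$ is yes just in case the graph is 3-colorable. Q.E.D.

The view of colorings as partitions lying above no edge is classical, and underlies the lattice treatment of the chromatic polynomial (Rota, 1964). Partitions of the form $[e]$ also occur in Kelly's proof, where they make up the auxiliary family AXIOMS.

One might suspect that the labor has merely been moved into the hardness of coloring. But ($*$) applies just as directly to SAT, by the textbook device of adding a point that stands for falsehood.[3] This proves Theorem 1 from Cook's theorem alone, and improves the level.

**Theorem 2:** PLUCCS is NP-complete even when $k$ is fixed at 2.

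**Proof:**

Membership in NP is as before. Let $F$ be a formula in conjunctive normal form with variables $v_1,\dots,v_m$, where $m\ge1$, and regard each clause as a set of literals. Take as points the $2m$ literals and one further point $0$. Let $S$ contain $[\{v_i,\neg v_i\}]$ for each $i$ and $[C\cup\{0\}]$ for each clause $C$. This takes polynomial time. I claim that $F$ is satisfiable if and only if the answer for $\langle 2m+1,2,S\rangle$ is yes.

⟹ Given a satisfying assignment, put the true literals in one cell and all remaining points in another. Every set $\{v_i,\neg v_i\}$ and every set $C\cup\{0\}$ meets both cells. By ($*$), the partition is outside the upward closure.

⟸ Given a partition with at most two cells outside the upward closure, call a literal false if it shares a cell with $0$, and true otherwise. By ($*$), $v_i$ and $\neg v_i$ are in different cells, so exactly one of them is false. By ($*$) again, each clause has a literal outside the cell of $0$, and that literal is true. Q.E.D.

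Two is the least level at which hardness can occur, since for $k=1$ the answer is yes exactly when $S$ is empty. In Kelly's reduction, the level grows with the input.

His corollary for boolean lattices follows from the same pairs and clauses.

**Corollary 1 (Kelly):** Given a finite set $U$, a family $S$ of its subsets, and $k\le|U|$, it is NP-complete to decide whether some $B\subseteq U$ with $|B|\le k$ is contained in no member of $S$.

**Proof:**

A guessed $B$ is checked in polynomial time. Given $F$ as above, let $U$ be the set of $2m$ literals, let $k=m$, and let $S$ consist of the complements of the pairs $\{v_i,\neg v_i\}$ and of the clauses. Then $B$ is contained in no member of $S$ just in case it meets every pair and every clause. A set of at most $m$ literals does this just in case it is the set of true literals of a satisfying assignment. Q.E.D.

Kelly also remarks that his hard sets $S$ occur as subsets of SPEC, the set of minimal unrefuted hypotheses, for suitable data. For the sets in the proof of Theorem 1, the two literals $T(a)$ and $\neg P(a,b_1,\dots,b_n)$ suffice. They refute the bottom of Part($n$). Every other definition repeats a variable, and so is true in the structure on distinct objects $a,b_1,\dots,b_n$ in which $T$ holds everywhere and $P$ fails only at $(a,b_1,\dots,b_n)$. Hence SPEC consists of all the partitions $[\{i,j\}]$ with $i\ne j$.

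## 4. Entailment and Consistency

A formula is *simple* if it is a universally quantified disjunction of function-free atoms in one ternary predicate $P$, with no free variable other than $x$. By renaming, we may assume that $x$ is never bound. We say that $h$ *entails* $c$ if, in every structure, each value of $x$ satisfying $h$ also satisfies $c$.

Kelly's Theorem 1 asserts that it is NP-complete to decide whether a simple $h$ entails

$$c_0:\quad(\forall y)(\forall z)(\forall w)\,[P(x,y,z)\vee P(x,z,w)\vee P(x,w,y)].$$

This formula is meant to represent an undirected triangle, but it represents a directed cycle. As a result, his Lemma c fails. His encoding of the triangle itself has disjuncts $P(x,u_1,u_2)$, $P(x,u_2,u_3)$, $P(x,u_1,u_3)$, and no substitution carries all three into $c_0$.

There are two natural repairs. Let $c_1$ result from $c_0$ by adding the reversed disjuncts $P(x,z,y)$, $P(x,w,z)$, $P(x,y,w)$. This is the formula his argument needs. Alternatively, we can keep three disjuncts and use only one bound variable:

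$$c_2:\quad(\forall y)\,[P(x,y,y)\vee P(y,x,y)\vee P(y,y,x)].$$

**Theorem 3:** Deciding whether a simple formula $h$ entails $c$ is in P for $c=c_0$, and is NP-complete for $c=c_1$ and for $c=c_2$.

**Corollary 2:** Let the data consist of $T(x)$ and the negations of the atoms of $c$, with the variables read as names of objects. Deciding whether the definition $T(x)\leftrightarrow h$, for simple $h$, is consistent with the data is in P for $c=c_0$, and is coNP-complete for $c=c_1$ and for $c=c_2$.[4]

The ingredients are standard, and I claim no novelty for them. The lemma below is the homomorphism criterion for conjunctive queries (Chandra and Merlin, 1977), and the case $c_1$ is its usual application to coloring. The formula $c_2$ expresses one-in-three satisfiability (Schaefer, 1978), whose hardness I prove directly. For the general connection with constraint satisfaction, see (Kolaitis and Vardi, 1998).

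**Proof of theorem:**

Count $x$ among the variables of every simple formula.

**Lemma a:** For simple $h$ and $c$, $h$ entails $c$ if and only if some map $\theta$ from the variables of $h$ to those of $c$ fixes $x$ and carries each atom of $h$ to an atom of $c$.

⟹ Take the structure whose objects are the variables of $c$, with $P$ false exactly on the triples occurring in $c$. At the object $x$, the formula $c$ is false, so $h$ is false too. An assignment falsifying all the atoms of $h$ there is the required $\theta$.

⟸ If an assignment $s$ falsifies all the atoms of $c$, then $s\circ\theta$ falsifies all the atoms of $h$ and gives $x$ the same value. This proves the lemma.

Since $\theta$ can be guessed, all three problems are in NP.

*The case $c_0$.* The map $\theta$ must send $x$, and every variable occurring in a first place, to $x$. It must send every variable occurring in a second or third place into $\{y,z,w\}$. If these demands conflict, answer no. Otherwise identify $y,z,w$ with $0,1,2$. The only remaining requirement is

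$$\theta(v)-\theta(u)\equiv1\pmod 3\quad\text{for each atom }P(t,u,v)\text{ of }h.$$

Gaussian elimination decides this system in polynomial time.

*The case $c_1$.* Given a graph with at least one edge, let $h$ have a bound variable for each vertex and a disjunct $P(x,u,v)$ for each edge $\{u,v\}$, in either order. The maps $\theta$ of the lemma are exactly the proper colorings with colors $y,z,w$.

*The case $c_2$.* Identify the variables $x$ and $y$ of $c_2$ with 1 and 0. Then $\theta$ is an assignment of 0's and 1's, with $x=1$, under which the three arguments of each atom of $h$ sum to 1.

Rewrite a given instance of SAT as a circuit of two-input NOR gates with at least one gate. This takes a constant number of gates per connective. Give each input and each gate a variable, using $x$ for the output gate. For each gate $g=\mathrm{NOR}(a,b)$, take fresh variables $p,q,r$ and put into $h$ the disjuncts

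$$P(a,g,p)\vee P(b,g,q)\vee P(p,q,r).$$

Universally quantify every variable except $x$. The conditions imposed by this gate are

$$a+g+p\;=\;b+g+q\;=\;p+q+r\;=\;1.$$

If $a$ or $b$ is 1, they force $g=0$. If $a=b=0$, they force $g=1$, since otherwise $p=q=1$. Conversely, if $g=\mathrm{NOR}(a,b)$, then $p=1-a-g$ and $q=1-b-g$ lie in $\{0,1\}$ and are not both 1, so we may take $r=1-p-q$. Hence $\theta$ exists just in case some input makes the circuit output 1.

Both reductions run in polynomial time. Q.E.D.

**Proof of Corollary:**

Since $T$ does not occur in $h$, any structure for $P$ can be expanded to satisfy the definition. So the definition and the data have a common model just in case some structure has an object at which $h$ is true and $c$ is false. Thus consistency is the complement of entailment. Q.E.D.

## 5. Conclusion

Avoiding the upward closure of $[A]$ is the same as splitting the set $A$. This makes graph coloring a special case of Kelly's search problem, and shows that the problem is already NP-complete for hypotheses with just two distinct bound variables. His conclusion that comparing and testing simple hypotheses are intractable also stands, once the fixed formula is corrected.

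## References

A. K. Chandra and P. M. Merlin. (1977). Optimal Implementation of Conjunctive Queries in Relational Data Bases. *Proceedings of the Ninth ACM Symposium on Theory of Computing,* 77–90.

S. A. Cook. (1971). The Complexity of Theorem-Proving Procedures. *Proceedings of the Third ACM Symposium on Theory of Computing,* 151–158.

K. T. Kelly. (1986). *The Automated Discovery of Universal Theories.* Doctoral dissertation, University of Pittsburgh.

K. T. Kelly. (n.d.). *Version Spaces, Structural Descriptions, and NP-Completeness.* Department of Philosophy, Carnegie Mellon University.

P. G. Kolaitis and M. Y. Vardi. (1998). Conjunctive-Query Containment and Constraint Satisfaction. *Proceedings of the ACM Symposium on Principles of Database Systems.*

L. Lovász. (1973). Coverings and Colorings of Hypergraphs. *Proceedings of the Fourth Southeastern Conference on Combinatorics, Graph Theory, and Computing,* 3–12.

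K. W. Regan. (2012). *CSE596 Problem Set 9 Answer Key.* University at Buffalo.

G.-C. Rota. (1964). On the Foundations of Combinatorial Theory I: Theory of Möbius Functions. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete,* 2, 340–368.

T. J. Schaefer. (1978). The Complexity of Satisfiability Problems. *Proceedings of the Tenth ACM Symposium on Theory of Computing,* 216–226.

L. J. Stockmeyer. (1973). Planar 3-Colorability is Polynomial Complete. *SIGACT News,* 5(3), 19–25.

## Notes

[1] Kelly attributes both theorems to his dissertation (Kelly, 1986), which I have not seen. My comparisons and corrections refer to the paper.

[2] This is the orientation used in Kelly's hardness proof. For $k\le n$, asking for exactly $k$ cells gives the same problem, because splitting a cell never moves a partition into an upward closed set.

[3] This is the standard reduction of SAT to set splitting; see, for example, (Regan, 2012). The NP-completeness of set splitting is due to (Lovász, 1973), but is not assumed here.

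[4] Up to renaming, the data for $c_0$ are those of Kelly's Corollary 1, so that statement also fails unless P = NP. After the repair, it is *inconsistency* with the data that is NP-complete.
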